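# Optimal operator complexity of the split feasibility problem in UMD spaces, with an application to the LASSO problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how many evaluations of a linear operator $A:X\to Y$ and its adjoint are needed to solve a split feasibility problem in real Banach spaces. Only these evaluations are counted: the convex sets are known, and all other computation is free. If $X$ and $Y$ are UMD spaces and a solution lies within a known distance $R$ of the starting point, a deterministic method reaches a residual of order $R\,e_n(A)/n$ with $O(n)$ evaluations. Here $e_n(A)\le\|A\|$ is the $n$th entropy number, and the method needs no prior information on $A$. In particular, the Hilbert-space rate $1/n$ holds between any two Lebesgue spaces with exponents in $(1,\infty)$. For operators with $e_n(A)\le n^{-\alpha}$, the order $n^{-1-\alpha}$ is optimal among deterministic methods in every pair of infinite-dimensional UMD spaces. Conversely, a reflexive space $E$ must be UMD if the rate $1/n$ holds for deterministic methods on a certain nonseparable space $L_2(\Omega;E)$. We also obtain strong convergence when $X$ is in addition uniformly convex.

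**Keywords** Proximal split feasibility problem · UMD space · Entropy numbers · Oracle complexity · Strong convergence

**Mathematics Subject Classification** 47J25 · 46B09 · 47B06 · 90C25 · 90C60

## 1 Introduction

Let $C\subset X$ and $Q\subset Y$ be nonempty closed convex sets, and let $A:X\to Y$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving (1994) asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$
In the consistent proximal SFP of Moudafi and Thakur (2014), $C$ and $Q$ are the sets of minimizers of two convex functions. In many applications these sets are simple, and the expensive operations are the evaluations of $A$ and $A^*$.

The CQ algorithm of Byrne (2002) needs $\|A\|$, and López et al. (2012) removed this requirement. Ma et al. (2022) combined a self-adaptive stepsize with inertia and viscosity. They proved strong convergence in Hilbert spaces using only nonexpansiveness of the proximal mappings, and applied the method to the LASSO problem. They gave no rate. Moreover, the natural norm for the LASSO is the $\ell_1$-norm, and outside Hilbert spaces projections need not even be nonexpansive. Methods for Banach spaces, beginning with Schöpfer et al. (2008), rely instead on uniform convexity and uniform smoothness.

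In Hilbert spaces, $n$ evaluations give a residual of order $\|A\|/n$, and this is optimal (Nemirovski 1992, 2004; Nesterov 2005). The upper bounds extend to other norms when the unit balls of $X$ and $Y^*$ carry bounded strongly convex functions. For $X=L_p$ and $Y=L_q$ this means $1<p\le2\le q<\infty$. For $p>2$, the rate of black-box smooth minimization does deteriorate (Guzmán and Nemirovski 2015). Sherman (2017) avoided the loss for $\ell_\infty$-regression by also using the entrywise absolute value of the matrix.

Faster rates are known in special geometries. Liu et al. (2023) exploit spectral decay for Euclidean quadratics. Karmarkar et al. (2026) solve zero-sum games and $\ell_2$–$\ell_1$ games with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products. Loginov et al. (2026) treat smooth minimization over the $\ell_1$-ball. This leads to the following question.

**Question:** *Which property of the spaces allows the SFP to be solved as fast as in a Hilbert space, without knowledge of the operator norm?*

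We show that the answer is the unconditionality of martingale differences (UMD). Throughout, methods are deterministic, and a *call* is one evaluation of a pair $(Ax,A^*w)$. Nothing else is counted, including projections onto $C$ and $Q$.

1. If $X$ and $Y$ are UMD and a solution lies in a known ball of radius $R$, then $O(n)$ calls give a residual $O(R\,e_n(A)/n)$. The result also covers composite minimization with a Lipschitz outer function (Theorem 3.1).
2. If moreover $X$ is uniformly convex and $e_n(A)=O(n^{-\alpha})$ with $\alpha\ge0$, the order $n^{-1-\alpha}$ is attained by a sequence that converges strongly to the nearest solution (Theorem 3.2).
3. This order is optimal in every pair of infinite-dimensional UMD spaces (Theorem 4.1).
4. For reflexive $E$ and a fixed nonseparable probability space $\Omega$, the rate $O(1/n)$ holds on $L_2(\Omega;E)$ if and only if $E$ is UMD (Theorem 4.2). Hence uniform convexity and uniform smoothness do not suffice.

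Several ingredients come from earlier work. Our potential is built by the method of Burkholder (1981), which Foster et al. (2017) used for online learning in UMD spaces. The alternative "make progress or improve a low-rank model of $A$" is that of Karmarkar et al. (2026). The model update is Wedderburn's formula (see Chu et al. 1995), and the output is an accuracy certificate in the sense of Nemirovski et al. (2010). Li and Siegel (2024) compare determinants with entropy numbers in the analysis of greedy algorithms. The main new steps are Lemma 3.2, which replaces strong convexity, its combination with a determinant estimate, and the construction in Theorem 4.2.

Section 2 collects definitions and lemmas. Section 3 presents the algorithm and its analysis, and Sect. 4 the lower bounds. Applications are given in Sect. 5 and conclusions in Sect. 6.

## 2 Preliminaries

All spaces are real. The closed unit ball of $X$ is $B_X$, the indicator function of $C$ is $\delta_C$, and the distance to $C$ is $d_C$.

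**Definition 2.1** The *entropy number* $e_n(A)$ is the infimum of all $\delta>0$ such that $A(B_X)$ can be covered by $2^{n-1}$ balls of radius $\delta$.

These numbers are nonincreasing, $e_1(A)=\|A\|$, and they tend to zero exactly when $A$ is compact. If $A$ has rank at most $m$, then (Carl and Stephani 1990)
$$e_k(A)\le4\|A\|\,2^{-(k-1)/m}.\tag{2.1}$$

**Definition 2.2** A space $X$ is *UMD* if there is $\beta$ such that
$$\mathbb E\Big\|\sum_{j=0}^m\theta_jd_j\Big\|^2\le\beta^2\,\mathbb E\|M_m\|^2$$
for all signs $\theta_j$ and all square-integrable $X$-valued martingales $M_0,\dots,M_m$, where $d_0=M_0$ and $d_j=M_j-M_{j-1}$. The least such $\beta$ is denoted by $\beta_X$. A martingale is *dyadic* if $M_0$ is constant and $d_j=r_j\varphi_j(r_1,\dots,r_{j-1})$ for independent uniform signs $r_j$.

For a finite list of vectors, put
$$\operatorname{Rad}(a_1,\dots,a_m)^2=2^{-m}\sum_{\theta\in\{\pm1\}^m}\Big\|\sum_j\theta_ja_j\Big\|^2 .$$
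This expression is convex and even in each entry. Hence deleting an entry cannot increase it.

**Lemma 2.1** *The following statements hold.*

(i) *(Hytönen et al. 2016, Chap. 4) UMD spaces are reflexive, and $\beta_{X^*}=\beta_{L_2(\Omega;X)}=\beta_X$. The UMD property can be tested on dyadic martingales starting at zero.*

(ii) *(Hytönen et al. 2016; Randrianantoanina 2002) For $1<p<\infty$, the space $L_p$ and the Schatten class $S_p$ have UMD constants $O(\max\{p,p/(p-1)\})$. Consequently $\ell_p^d$ and $S_p^d$ have UMD constants $O(\log 2d)$, uniformly in $1\le p\le\infty$.*

(iii) *(Figiel and Tomczak-Jaegermann 1979, since UMD spaces are K-convex) If $X$ is an infinite-dimensional UMD space, there is $\lambda$ such that for every $m$ there are operators $I_X:\ell_2^m\to X$ and $P_X:X\to\ell_2^m$ with $P_XI_X=\mathrm{Id}$, $\|I_X\|\le1$ and $\|P_X\|\le\lambda$.*

**Lemma 2.2** (Fan 1953) *Let $T$ be a compact convex set and $D$ a convex set. Let $\phi:T\times D\to\mathbb R$ be convex and lower semicontinuous (lsc) in its first argument and concave in its second. Then $\min_T\sup_D\phi=\sup_D\min_T\phi$.*

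**Lemma 2.3** *For $\xi_1,\dots,\xi_n\in X$ and $\eta_1,\dots,\eta_n\in Y^*$,*
$$\big|\det[\langle A\xi_j,\eta_i\rangle]\big|^{1/n}\le35\,\frac{e_n(A)}n\operatorname{Rad}(\xi_1,\dots,\xi_n)\operatorname{Rad}(\eta_1,\dots,\eta_n).$$

*Proof* Denote the matrix by $H$ and the two averages by $\rho_1,\rho_2$. We may assume $\det H\ne0$. Then
$$P_1=\Big\{t\in\mathbb R^n:\Big\|\sum t_j\xi_j\Big\|\le1\Big\},\qquad P_2=\Big\{t\in\mathbb R^n:\Big\|\sum t_j\eta_j\Big\|\le1\Big\}$$
are symmetric convex bodies.

Let $t$ be uniform on $[-1,1]^n$. It is the conditional mean of a uniform sign vector, so Jensen's inequality gives $\mathbb E\|\sum t_j\xi_j\|^2\le\rho_1^2$. By Markov's inequality, $\sqrt2\rho_1P_1$ contains half of the cube. The same holds for $P_2$, so
$$\operatorname{vol}P_i\ge2^{n-1}(\sqrt2\rho_i)^{-n},\qquad i=1,2.$$

The map $Jy=(\langle y,\eta_i\rangle)_i$ sends $B_Y$ into the polar body $P_2^\circ$, and $H(P_1)\subset JA(B_X)$. Hence, for $\delta>e_n(A)$, the set $H(P_1)$ is covered by $2^{n-1}$ translates of $\delta P_2^\circ$. Santaló's inequality states that
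$$\operatorname{vol}P_2\cdot\operatorname{vol}P_2^\circ\le(\operatorname{vol}B_{\ell_2^n})^2\le(2\pi\mathrm e/n)^n.$$
Therefore
$$|\det H|\le\frac{2^{n-1}\delta^n(2\pi\mathrm e/n)^n}{\operatorname{vol}P_1\operatorname{vol}P_2}\le2\Big(\frac{2\pi\mathrm e\,\delta\rho_1\rho_2}{n}\Big)^n .$$
Since $4\pi\mathrm e<35$, the claim follows. □

## 3 Convergence rate and strong convergence

We consider the problem
$$\min\{F(x)+G(Ax):\|x-x_0\|\le R\}\tag{3.1}$$
under the following conditions.

(A1) $X$ and $Y$ are UMD spaces, and $A:X\to Y$ is bounded and linear.

(A2) $F:X\to\mathbb R\cup\{+\infty\}$ is convex, lsc, and finite somewhere in the ball in (3.1).

(A3) $G:Y\to\mathbb R$ is convex and 1-Lipschitz.

The SFP corresponds to $F=\delta_C$ and $G=d_Q$. After one call, we may replace $F,G,A$ by $F(x_0+R\,\cdot)$, $G(Ax_0+\cdot)$ and $RA$. We therefore describe the method for $x_0=0$ and $R=1$.

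Write the elements of $Z=X\times Y^*$ as $z=(z',z'')$, with $\|z\|^2=\|z'\|^2+\|z''\|^2$. Put
$$D=(\operatorname{dom}F\cap B_X)\times\operatorname{dom}G^*,\qquad h(z)=F(z')+G^*(z'').$$
By (A3), $\|z\|^2\le2$ on $D$. For $u,z\in D$, define
$$\omega_A(u,z)=\langle Au',z''\rangle-\langle Az',u''\rangle,\qquad g(u,z)=h(u)-h(z)+\omega_A(u,z).$$
The function $g$ is convex in $u$ and concave in $z$. A call at $u$ returns $Au'$ and $A^*u''$, and so determines $g(u,\cdot)$.

Next we define a potential that depends only on the spaces. Let $s$ be a finite list of vectors in $Z$, with lists of components $s'$ and $s''$. Set
$$\Phi(s)=\beta_X^{-2}\operatorname{Rad}(s')^2+\beta_Y^{-2}\operatorname{Rad}(s'')^2,$$
$$V_s(z)=\sup\ \mathbb E\big[\Phi(s,d_1,\dots,d_m)-2\|M_m\|^2\big].\tag{3.2}$$
The supremum is over all $m\ge0$ and all dyadic $Z$-valued martingales with $M_0=z$. We write $s\oplus a$ for the list $s$ with $a$ appended.

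**Lemma 3.1** *For every list $s$ and all $z,a\in Z$:*

(i) *$\Phi(s)-2\|z\|^2\le V_s(z)\le2\Phi(s)$;*

(ii) *$a\mapsto V_{s\oplus a}(z)$ is convex and even, and $V_{s\oplus a}\ge V_s$;*

(iii) *$V_s(z)\ge\frac12V_{s\oplus a}(z+a)+\frac12V_{s\oplus a}(z-a)$;*

(iv) *$V_s$ is concave and continuous.*

*Proof* Taking $m=0$ gives the lower bound in (i). For the upper bound, note that
$$\Phi(s,d_1,\dots,d_m)\le2\Phi(s)+2\Phi(d_1,\dots,d_m),$$
and that $\mathbb E\,\Phi(d_1,\dots,d_m)\le\mathbb E\|M_m\|^2$ by the UMD property of $X$ and $Y^*$.

The function in (ii) is a supremum of convex even functions. It is therefore smallest at $a=0$, where it equals $V_s(z)$.

For (iii), take martingales starting at $z+a$ and $z-a$, and pad them to equal length with zero differences. Join them by a first step $\pm a$ from $z$. Since $\Phi$ is even in each entry, (iii) follows by taking suprema.

By (ii) and (iii), $V_s$ is midpoint concave. By (i), it is bounded on bounded sets. This gives (iv). □

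The next lemma shows that the difference of two near-maximizers can be added to the list at a small cost.

**Lemma 3.2** *Let $K\subset Z$ be convex and $W=\sup_KV_s$. If $u,c\in K$ satisfy $V_s(u),V_s(c)\ge W-\tau$, then*
$$\sup_KV_{s\oplus(u-c)/4}\le W+\tau .$$

*Proof* Fix $z\in K$. Applying Lemma 3.1 (iii) at $(z+u)/2\in K$, and then (ii), we get
$$W\ge\tfrac12V_{s\oplus(z-u)/2}(z)+\tfrac12V_s(u).$$
Thus $V_{s\oplus(z-u)/2}(z)\le W+\tau$. In the same way, $V_{s\oplus(z-c)/2}(z)\le W+\tau$. The vector $(u-c)/4$ is the midpoint of $(z-c)/2$ and $-(z-u)/2$, so Lemma 3.1 (ii) completes the proof. □

**Algorithm 1** (accuracy $\varepsilon>0$, integer $n\ge1$)

**Step 0.** Choose $u_0\in D$ and make a call at $u_0$. Set $K=\{z\in D:g(u_0,z)\ge\varepsilon\}$, $\hat A=0$ and $s=\emptyset$.

**Step 1.** If $K=\emptyset$, let $u_0,u_1,\dots$ be the points used so far to cut $K$. Choose convex weights with $\sum_i\lambda_ig(u_i,z)\le\varepsilon$ for all $z\in D$, and return $\bar x=\sum_i\lambda_iu_i'$. Otherwise put
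$$W=\sup_KV_s,\qquad T=\{z\in K:V_s(z)\ge W-1/n\},$$
choose $c\in T$, and make a call at $c$.

**Step 2.** Form the model
$$\hat g(u,z)=h(u)-h(z)+\omega_A(c,z)+\omega_A(u,c)+\omega_{\hat A}(u-c,z-c).$$
Choose $u\in T$ with $\hat g(u,z)\le0$ for all $z\in T$. Make a call at $u$, and replace $K$ by $\{z\in K:g(u,z)\ge\varepsilon\}$.

**Step 3.** If $K\cap T=\emptyset$, go to Step 1. Otherwise choose $v\in K\cap T$ and make a call at $v$. Put $\Delta=A-\hat A$. Among the pairs $(u'-c',v''-c'')$ and $(v'-c',u''-c'')$, choose $(\xi,\eta)$ with
$$|\langle\Delta\xi,\eta\rangle|\ge\varepsilon/2.\tag{3.3}$$
Perform the *update*
$$\hat A\leftarrow\hat A+\frac{\langle\,\cdot\,,\Delta^*\eta\rangle}{\langle\Delta\xi,\eta\rangle}\,\Delta\xi,\qquad s\leftarrow s\oplus\frac{u-c}4\oplus\frac{v-c}4.\tag{3.4}$$
If this is the $n$th update, abort. Otherwise go to Step 1.

**Remark 3.1** Every step is well defined and uses $A$ only through the calls.

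*Proof* If $K=\emptyset$, then $\min_ig(u_i,z)<\varepsilon$ on $D$. The weights in Step 1 exist by Lemma 2.2, applied to a simplex and $D$.

Since $h$ is convex and lsc, $K$ is closed, bounded and convex. By Lemma 3.1 (iv) and reflexivity, $T$ is nonempty, convex and weakly compact. The function $\hat g$ is convex and weakly lsc in $u$, concave in $z$, and zero on the diagonal. Lemma 2.2 therefore provides the point $u$ in Step 2.

By bilinearity, $g(u,z)-\hat g(u,z)=\omega_\Delta(u-c,z-c)$. In Step 3 we have $g(u,v)\ge\varepsilon$ and $\hat g(u,v)\le0$, so
$$\varepsilon\le\langle\Delta(u'-c'),v''-c''\rangle-\langle\Delta(v'-c'),u''-c''\rangle .$$
Hence one of the two pairs satisfies (3.3). The vectors $\Delta\xi$ and $\Delta^*\eta$ are known from the calls at $c$, $u$ and $v$. □

**Theorem 3.1** *Assume (A1)–(A3), and let $N$ be the least positive integer such that*
$$4000\,\beta_X\beta_Y\,R\,\frac{e_N(A)}N\le\varepsilon .$$
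*Algorithm 1 makes at most $20n$ calls, and it does not abort if $n\ge N$. Any point it returns is feasible and $\varepsilon$-optimal for (3.1). Running it with $n=1,2,4,\dots$ therefore finds such a point within $80N$ calls, without prior information on $A$.*

*Proof* We use the normalization $x_0=0$, $R=1$. Suppose first that the algorithm returns a point, and put $\bar u=\sum\lambda_iu_i\in D$. By convexity, $g(\bar u,z)\le\varepsilon$ on $D$. Taking the supremum over $z''$, we obtain for every $x\in\operatorname{dom}F\cap B_X$
$$F(\bar x)+G(A\bar x)\le F(x)+\langle Ax,\bar u''\rangle-G^*(\bar u'')+\varepsilon\le F(x)+G(Ax)+\varepsilon .$$

Next we follow the number $W=\sup_KV_s$. Initially $W\le0$ by Lemma 3.1 (i). An iteration without an update removes all of $T$ from $K$, so it lowers $W$ by at least $1/n$.

An update raises $W$ by at most $3/n$. Indeed, by Lemma 3.2, appending $(u-c)/4$ raises the supremum over the old set $K$ by at most $1/n$. By Lemma 3.1 (ii), the values at $v$ and $c$ are then within $2/n$ of the new supremum. Appending $(v-c)/4$ thus raises it by at most $2/n$ more.

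Consider $m\le n$ updates and $t$ other iterations, after which $K\ne\emptyset$. Lemma 3.1 (i) gives
$$\Phi(s)-4\le W\le\frac{3m-t}n .$$
Consequently
$$t\le7n,\qquad\Phi(s)\le7.\tag{3.5}$$
Including Step 0 and a possible last iteration that empties $K$, the number of calls is at most $1+2(7n+1)+3n\le20n$.

Now suppose that the algorithm aborts. Then $v\in K$, so (3.5) holds. Let $\Delta_k,\xi_k,\eta_k$ be the data of the $k$th update, and put $H^{(k)}_{ij}=\langle\Delta_k\xi_j,\eta_i\rangle$. We have $\Delta_1=A$, and (3.4) gives
$$H^{(k+1)}_{ij}=H^{(k)}_{ij}-H^{(k)}_{ik}H^{(k)}_{kj}\big/H^{(k)}_{kk}.$$
This is Gaussian elimination with pivots $H^{(k)}_{kk}$. By (3.3),
$$\big|\det[\langle A\xi_j,\eta_i\rangle]\big|=\prod_{k=1}^n|H^{(k)}_{kk}|\ge(\varepsilon/2)^n.\tag{3.6}$$
The vectors $\xi_k/4$ form a sublist of $s'$, and the vectors $\eta_k/4$ form a sublist of $s''$. Hence, by (3.5),
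$$\operatorname{Rad}(\xi_1,\dots,\xi_n)\operatorname{Rad}(\eta_1,\dots,\eta_n)\le8\beta_X\beta_Y\Phi(s)\le56\beta_X\beta_Y .$$
Together with (3.6) and Lemma 2.3, this yields $\varepsilon\le3920\,\beta_X\beta_Y\,e_n(A)/n$. That is impossible for $n\ge N$.

Finally, doubling stops at some $n=2^i<2N$. Including the call used for normalization, the total is at most $1+20(2^{i+1}-1)\le80N$. □

**Corollary 3.1** *Assume (A1) and $d_\Gamma(x_0)\le R$. Then a point $x\in C$ with $\|x-x_0\|\le R$ and $d_Q(Ax)\le\varepsilon$ is found within $80N$ calls. In particular, $O(1+\beta_X\beta_YR\|A\|/\varepsilon)$ calls suffice.*

We now show that strong convergence can be added without changing the order of the rate.

**Theorem 3.2** *Assume (A1), let $X$ be uniformly convex, and let a bound $R\ge d_\Gamma(x_0)$ be given. There is a method generating points $x_k\in C$ with $d_Q(Ax_k)\le2^{-k}$ that converge strongly to the point $x^*\in\Gamma$ nearest to $x_0$. If $e_n(A)=O(n^{-\alpha})$ for some $\alpha\ge0$, then $x_k$ is available after $O(2^{k/(1+\alpha)})$ calls. The method does not use $\alpha$, and $\alpha=0$ is always admissible.*

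*Proof* Put $\varepsilon_k=2^{-k}$. First apply Theorem 3.1 with accuracy $\varepsilon_k$ to $F=\delta_C+\sqrt{\varepsilon_k}\,\|\cdot-x_0\|$ and $G=d_Q$. We obtain $y_k\in C$ with $\|y_k-x_0\|\le R$ and
$$\sqrt{\varepsilon_k}\,\|y_k-x_0\|+d_Q(Ay_k)\le\sqrt{\varepsilon_k}\,\|x^*-x_0\|+\varepsilon_k .$$
Thus $d_Q(Ay_k)\to0$ and $\limsup\|y_k-x_0\|\le\|x^*-x_0\|$. By weak lower semicontinuity, every weak cluster point of $\{y_k\}$ equals $x^*$. Uniform convexity gives $y_k\to x^*$.

Next, for $j=0,1,\dots$, apply Theorem 3.1 with accuracy $\varepsilon_k$ to $F=\delta_C$ and $G=d_Q$, on the ball with centre $y_k$ and radius $2^j\varepsilon_k$. Let $x_k$ be the first output with $d_Q(Ax_k)\le\varepsilon_k$. This test costs one call, and it is passed once the ball contains $x^*$. Hence the last radius is at most $\max\{\varepsilon_k,2\|y_k-x^*\|\}$, and $x_k\to x^*$.

Computing $y_k$ takes $O(2^{k/(1+\alpha)})$ calls, and the $j$th trial takes $O(2^{j/(1+\alpha)})$ calls. The last trial has $2^j\le\max\{1,4R\,2^k\}$. Summing the geometric series in $j$ and then in $k$ proves the bound. □

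**Remark 3.2** We make no claim about the cost of evaluating (3.2) in a general space. In Hilbert spaces, $V_s(z)=\sum_{a\in s}\|a\|^2-2\|z\|^2$. For a factor $L_p$ of $Z$, one may use instead the explicit square-function potential $\int U(\sum_{a\in s}a^2,x)$, where
$$U(S,x)=\begin{cases}(S+x^2)^{p/2}-\frac2{p-1}|x|^p,&1<p\le2,\\[2pt]\min_{\sigma\ge S}\big(\sigma^{p/2}-\frac p2\sigma^{p/2-1}x^2\big),&p>2.\end{cases}$$
In both cases $U(0,x)\le0$, $U(S,x)\ge\frac12S^{p/2}-c_p|x|^p$, and $a\mapsto U(S+a^2,x)$ is convex. For $p\le2$, property (iii) of Lemma 3.1 follows from the concavity of $t^{p/2}$ and the two-point inequality
$$\tfrac12(|x+a|^p+|x-a|^p)\ge(x^2+(p-1)a^2)^{p/2}.$$
For $p>2$, it follows from $(\sigma+a^2)^{p/2}-\sigma^{p/2}\le\frac p2(\sigma+a^2)^{p/2-1}a^2$. After dividing $U$ by $c_p$ and using the Khintchine–Kahane inequality, the proof of Theorem 3.1 applies with constants depending on the exponents. Each step is then an explicit convex or convex–concave problem.

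## 4 Optimality and necessity of the UMD property

For $\alpha\ge0$, consider all SFPs with $\Gamma\cap B_X\ne\emptyset$ and $e_k(A)\le k^{-\alpha}$ for every $k$. For $\alpha=0$, the last condition means $\|A\|\le1$. Define
$$\mathcal E_n^\alpha(X,Y)=\inf\sup\big[d_C(x)+d_Q(Ax)\big].$$
The supremum is over these problems. The infimum is over deterministic methods that know $C$ and $Q$, make at most $n$ calls, and return $x$.

**Theorem 4.1** *Let $X$ and $Y$ be infinite-dimensional UMD spaces and $\alpha\ge0$. There are constants $c_1,c_2>0$, depending only on $X$, $Y$ and $\alpha$, such that*
$$c_1n^{-1-\alpha}\le\mathcal E_n^\alpha(X,Y)\le c_2n^{-1-\alpha}\qquad(n\ge1).$$

*Proof* The upper bound follows from Theorem 3.1. For the lower bound we transplant the classical chain argument (Nemirovski 1992). Let $N=n+1$ and $m=2N$. For orthonormal systems $u_1,\dots,u_N$ and $v_1,\dots,v_N$ in $\ell_2^m$, and $v_{N+1}=0$, put
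$$A_0x=\frac12\sum_{j=1}^N\langle x,u_j\rangle(v_j-v_{j+1}),\qquad b=\frac{v_1}{2\sqrt N}.$$
Then $\|A_0\|\le1$, and the unit vector $N^{-1/2}\sum u_j$ solves $A_0x=b$.

Fix $v_1$ in advance. After the $k$th query $(x_k,w_k)$, choose $u_k$ orthogonal to $x_1,\dots,x_k$ and $v_{k+1}$ orthogonal to $w_1,\dots,w_k$, keeping both systems orthonormal. The answer then does not depend on later choices. Finally, choose $u_N$ orthogonal also to the output $x$. Then $A_0x$ is orthogonal to $\sum v_j$, so $\|A_0x-b\|\ge1/(2N)$.

Take the operators of Lemma 2.1 (iii), with a common $\lambda$, and set
$$A=tI_YA_0P_X,\qquad C=X,\qquad Q=\{tI_Yb\}.$$
This problem has a solution in $B_X$, and a call to $A$ is simulated by one call to $A_0$. Every method therefore has residual at least $t/(2\lambda N)$ on some such problem. By (2.1), we have $e_k(A)\le k^{-\alpha}$ for all $k$ if $t=c\,m^{-\alpha}$ with $c=c(\alpha,\lambda)$ small enough. □

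For the converse, we turn a failure of the UMD inequality into many oscillations of equal size. For functions of $t_0,t_1,\dots\in[0,1]$, let $\mathbb E_k$ denote conditional expectation given $t_0,\dots,t_k$.

**Lemma 4.1** *Suppose that $E$ is not UMD, and let $L>1$. There is an integer $M$ with the following property. For every $N\ge1$ there are $f\in L_2([0,1]^{2N};E)$ and $f^*\in L_2([0,1]^{2N};E^*)$ of norm at most one such that*
$$(-1)^{k+1}\langle\mathbb E_kf,f^*\rangle\ge\delta:=\frac{L-1}{M+2N},\qquad0\le k\le2N-1.\tag{4.1}$$

*Proof* By Lemma 2.1 (i), some dyadic martingale starting at zero has $L_2$-norm at most one and a sign transform of norm greater than $2L+1$. The differences with positive sign then have a sum of norm greater than $L$. Insert zero differences so that these occupy the even positions and the length $M$ is even. The resulting martingale $(\phi_i)$ satisfies
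$$\Big\|\sum_{i=1}^M(-1)^i\phi_i\Big\|_{L_2}=\Big\|\sum_{j\text{ even}}d_j\Big\|_{L_2}>L.$$
Choose a norming $E^*$-valued function $\phi^*$ of norm one. Put $\phi_i=0$ for $i\le0$ and $\phi_i=\phi_M$ for $i\ge M$, and let $\tau_i=\mathbb E\langle\phi_i,\phi^*\rangle$. Then $|\tau_i|\le1$ and $\sum_{i=1}^M(-1)^i\tau_i>L$.

Extend the underlying signs to an independent family $(r_i)_{i\in\mathbb Z}$. Let $\nu$ be independent of them and uniform on $\{1,\dots,M+2N\}$. The variables
$$\zeta_0=\big(\nu,(r_{M-\nu-i})_{i\ge0}\big),\qquad\zeta_k=r_{M-\nu+k}\quad(k\ge1)$$
are independent, so we may realize $\zeta_k$ as a function of $t_k$. The sequence $(\phi_{M-\nu+k})_{k\ge0}$ is a martingale for their filtration. Define
$$f=\phi_{M-\nu+2N-1},\qquad f^*=\mathbb E_{2N-1}\big[(-1)^{\nu+1}\phi^*\big].$$
Both have norm at most one. Averaging over $\nu$ gives, for $0\le k\le2N-1$,
$$\langle\mathbb E_kf,f^*\rangle=\frac{(-1)^{k+1}}{M+2N}\sum_{i=k-2N}^{k+M-1}(-1)^i\tau_i .$$
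The last sum differs from $\sum_{i=1}^M(-1)^i\tau_i$ by $0$ or $-\tau_M$. This proves (4.1). □

Let $\mathcal T$ be the tree of finite sequences of real numbers, so that each node has uncountably many children. Let $\Omega=([0,1]^2)^{\mathcal T}$ with the product Lebesgue measure.

**Theorem 4.2** *Let $E$ be reflexive and $X=L_2(\Omega;E)$. If $E$ is UMD, then $\mathcal E^0_n(X,X)=O(1/n)$. If $E$ is not UMD, then $n\,\mathcal E^0_n(X,X)\to\infty$.*

*Proof* The first statement follows from Theorem 3.1 and Lemma 2.1 (i). Suppose that $E$ is not UMD. By reflexivity, $X^*=L_2(\Omega;E^*)$. Every element of $X$ or $X^*$ depends on only countably many nodes. Fix $L>1$, put $N=n+1$, and take $M,f,f^*,\delta$ from Lemma 4.1. We regard $f$ and $f^*$ as functions on $[0,1]^{2N+2}$ that do not depend on the last two variables.

A *branch* is a sequence $\gamma=(\gamma_0,\dots,\gamma_N)$ of nodes that starts at the root and passes from parent to child. The pairs of coordinates at these nodes form a point $(t_0,\dots,t_{2N+1})$. Let $U_\gamma$ be the resulting isometric embedding of $L_2([0,1]^{2N+2};E)$ into $X$. Let $P_\gamma$ be its left inverse, which integrates out all other nodes. We use the same notation for $E^*$-valued functions. If $j$ is the last index at which the branches $\gamma$ and $\sigma$ agree, then
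$$P_\gamma U_\sigma=\mathbb E_{2j+1}.\tag{4.2}$$
Define a contraction $S$ and a function $\tilde f$ by
$$(S\psi)(t_0,\dots,t_{2N+1})=\int_0^1\psi(t,t_0,\dots,t_{2N})\,dt,\qquad\tilde f(t_0,\dots,t_{2N+1})=f(t_1,\dots,t_{2N}).$$
Then
$$S\,\mathbb E_{2j+1}\tilde f=\mathbb E_{2j}f,\qquad0\le j\le N.\tag{4.3}$$

With $\sigma$ ranging over all branches, set
$$C=\overline{\operatorname{conv}}\{U_\sigma\tilde f\},\qquad Q=\{y:\langle y,U_\sigma f^*\rangle\ge\delta\text{ for all }\sigma\},\qquad A_\gamma=U_\gamma SP_\gamma .$$
The sets do not depend on $\gamma$, and $\|A_\gamma\|\le1$. The point $U_\gamma\tilde f\in C\cap B_X$ is a solution. Indeed, its image is $U_\gamma f$, and (4.1) and (4.2) give
$$\langle U_\gamma f,U_\sigma f^*\rangle=\langle\mathbb E_{\min\{2j+1,\,2N-1\}}f,f^*\rangle\ge\delta .$$

We now choose $\gamma$ against a given method. After the $k$th query $(x_k,w_k)$, choose a child $\gamma_k$ of $\gamma_{k-1}$ such that no query made so far depends on $\gamma_k$ or its descendants. This excludes only countably many children. However the branch continues, $P_\gamma x_k$ and $P_\gamma w_k$ are fixed functions of $t_0,\dots,t_{2k-1}$. The operators $S$ and $S^*$ shift the variables by one place. Hence the answers $A_\gamma x_k$ and $A_\gamma^*w_k=U_\gamma S^*P_\gamma w_k$ are determined by $\gamma_0,\dots,\gamma_k$. Choose $\gamma_N$ in the same way, treating the output $x$ as a last query.

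Consider the functional $\ell(y)=\langle S\,\mathbb E_{2N-1}P_\gamma y,f^*\rangle$, which has norm at most one. By (4.1)–(4.3),
$$\ell(U_\sigma\tilde f)=\langle\mathbb E_{2\min\{j,N-1\}}f,f^*\rangle\le-\delta,$$
so $\ell\le-\delta$ on $C$. Since $x$ does not depend on the node $\gamma_N$, we have $\ell(x)=\langle A_\gamma x,U_\gamma f^*\rangle$. Therefore
$$\delta-d_Q(A_\gamma x)\le\ell(x)\le-\delta+d_C(x).$$
It follows that
$$\mathcal E_n^0(X,X)\ge2\delta=\frac{2(L-1)}{M+2n+2}.$$
Thus $\liminf n\,\mathcal E_n^0(X,X)\ge L-1$, and $L$ is arbitrary. □

**Remark 4.1** There are superreflexive spaces $E$ that are not UMD (Pisier 1975). Such a space has an equivalent norm that is uniformly convex and uniformly smooth, and $L_2(\Omega;E)$ inherits both properties. These two properties therefore do not guarantee the rate $1/n$.

## 5 Applications

The following bounds follow from Theorem 3.1 and Lemma 2.1 (ii). They count calls, and we report no numerical experiments.

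**Example 5.1** (Lebesgue and Schatten spaces) Let each of $X$ and $Y$ be a Lebesgue or Schatten space with exponent in $(1,\infty)$. Then problem (3.1) needs $O(1+R\|A\|/\varepsilon)$ calls, with a constant depending only on the two exponents. This includes $X=L_p$ with $p>2$ and $Y=L_q$ with $q<2$.

For vectors of length $d$ or $d\times d$ matrices, all exponents in $[1,\infty]$ are allowed at the cost of a factor $O(\log^22d)$. This covers box constraints without access to the absolute value of $A$, as well as operator-norm constraints.

**Example 5.2** (LASSO problem) Let $X=\ell_1^d$, and let $a_1,\dots,a_d\in Y$ be the columns of $A$, so that $\|A\|=\max_j\|a_j\|$. Suppose that $Y$ has type 2 with constant $T_2$. By Maurey's sampling argument (Pisier 1981), every point of $A(B_X)$ lies within $2T_2\|A\|/\sqrt k$ of an average of $k$ vectors from $\{0,\pm a_1,\dots,\pm a_d\}$. There are at most $(2d+1)^k$ such averages, so
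$$e_n(A)=O\Big(T_2\|A\|\sqrt{\log(2d)/n}\Big).\tag{5.1}$$
Take $Y$ Euclidean, $F=0$, $G=\|\cdot-b\|_2$ and $R=\kappa$. Then $O(n)$ calls minimize $\|Ax-b\|_2$ over $\|x\|_1\le\kappa$ up to the error
$$O\Big(\frac{\kappa\,e_n(A)\log2d}n\Big)=O\Big(\frac{\kappa\max_j\|a_j\|_2\log^{3/2}2d}{n^{3/2}}\Big).$$
The worst-case exponent agrees with those of Karmarkar et al. (2026) and Loginov et al. (2026). The first bound improves on it automatically when the convex hull of the vectors $\pm a_j$ has smaller entropy.

**Example 5.3** (Semidefinite games) Let $A_1,\dots,A_d$ be symmetric $d\times d$ matrices of operator norm at most one, and minimize $\lambda_{\max}(\sum x_jA_j)$ over the simplex. The operator norm has $T_2=O(\sqrt{\log2d})$. By (5.1), $O(\varepsilon^{-2/3}\log^22d)$ calls suffice for $0<\varepsilon\le1$. For diagonal matrices this recovers the $\tilde O(\varepsilon^{-2/3})$ bound of Karmarkar et al. (2026) for zero-sum games.

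## 6 Conclusions

Measured in evaluations of $A$ and $A^*$, the split feasibility problem in UMD spaces can be solved at the rate $e_n(A)/n$ without knowledge of the operator. The resulting polynomial orders are optimal for deterministic methods, and they are compatible with strong convergence when $X$ is uniformly convex. For the Bochner spaces of Theorem 4.2, the UMD property is also necessary for the rate $1/n$. We have not treated randomized lower bounds, a separable version of Theorem 4.2, or the arithmetic cost of the method.
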